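# ON THE APPROXIMATION OF GLOBAL MINIMA IN NONCONVEX STRUCTURAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Minimum weight problems are known to be convex only in special cases. We prove that, for finite element models of plane and solid bodies, the global minimum can be approximated without convexity.

The first result assumes a shape regular, possibly graded, mesh on which the Korn and Poincaré inequalities hold, a bounded ratio between upper and lower size bounds, and a packing condition on linked elements. For each fixed $\varepsilon$, a polynomial time algorithm finds a design which is no heavier than the global minimum and violates no normalized constraint by more than $\varepsilon$. It handles nonsymmetric, semiglobal and global displacement constraints, and upper and lower bounds on all natural frequencies. It also handles stress constraints, whose violation is measured in mean square. The number of loads is fixed, except that displacement constraints may involve any number of distributed loads.

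The second result allows a large size ratio $\kappa$. It concerns $L$ symmetric displacement constraints on a box of bounded aspect ratio, divided into $n$ unlinked square or cubic elements with a common set of sizes and a common weight function. Both the minimum weight and the constraints are met within a factor $1+\varepsilon$, in time exponential in a polynomial of $L$, $1/\varepsilon$ and $\log(n\kappa)$. This covers black-and-white topology optimization at every volume fraction, with voids modelled by a material that is weaker by any power of $n$.

We also show that three natural improvements of the first result are impossible unless P = NP.

## 1. Introduction

Svanberg [1] asked when a computed minimum weight design can be trusted to be globally optimal. He proved convexity for symmetric displacement constraints, for a global displacement constraint, and for a lower bound on the lowest frequency. He also gave nonconvex examples with displacement, stress and semiglobal constraints, and observed that no change of variables removes a non-global local minimum. This leaves the question of how much work it takes to reach the global minimum in the nonconvex cases.

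Published approaches include mixed 0-1 programming [2], moment hierarchies [3], [4] and dual bounds [5]. They can certify particular designs, but give no polynomial or quasi-polynomial bound on the work needed for a prescribed accuracy. Exact minimization with discrete sizes is NP-hard [6]. Theorems 3.2 and 6.2 below give such bounds for approximate minimization.

Both proofs use dynamic programming over a recursive subdivision, as in Arora's scheme for the travelling salesman problem [7] and its adaptation to network design [8]. The obstacle here is that two substructures interact through every node of their interface. In sections 3–5 we reduce this interaction to a few numbers by means of Saint-Venant's principle. In section 6, where the constants of that argument are too large, we do it by adding a light bracing along the interface.

We use the model of [1], with discrete sizes and nonlinear weights also allowed. There are $n$ elements $e$, with sizes $x_e$. The stiffness and mass matrices are

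$$K(x)=\sum x_eK_e,\qquad M(x)=\sum x_eM_e,$$

where $K_e$ and $M_e$ are positive semidefinite. The elements are partitioned into linked groups $G$. All elements of $G$ have the same size $x_G\in X_G$, where $X_G\subset[1,\kappa]$ is a closed interval or a finite set. The weight is $w(x)=\sum w_G(x_G)$, with $w_G$ non-negative and nondecreasing. A *design* is a vector $x$ obeying these rules.

The euclidean norm is written $\|\cdot\|$. The matrix $\bar K=\sum K_e$ is assumed positive definite, and we put

$$|v|_K^2=v^T\bar Kv,\qquad |p|_*^2=p^T\bar K^{-1}p .$$

Time means the number of operations on real numbers after the data have been read. Function evaluations have unit cost, and eigenvalue and singular value decompositions have polynomial cost. The dimension $d$ is 2 or 3.

## 2. Regular structures

Let $\Omega\subset[0,1]^d$ be a polyhedral domain with a conforming simplicial mesh. Displacement vectors are identified with continuous piecewise linear fields, and $\|v\|_0$ is the norm in $L^2(\Omega)$. The supports fix an arbitrary set of nodal components at zero. Each element $e$ is attached to a simplex $T_e$, and a group occupies the union of its simplices. All cubes and boxes are parallel to the axes, and $cQ$ is the cube $Q$ enlarged $c$ times about its centre.

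**Definition 2.1**: The structure is *$c$-regular* if the following four conditions hold.

i) Each simplex carries between 1 and $c$ elements. Its diameter is at least $n^{-c}$ and at most $c$ times its inradius.

ii) For all displacements $v$,
$$v^TK_ev\le c\int_{T_e}|\nabla v|^2,\qquad v^TM_ev\le c\int_{T_e}|v|^2,\qquad \|v\|_0^2+\|\nabla v\|_0^2\le c|v|_K^2 .$$

iii) If $Q$ is a cube of side $\rho$ and $\int_{\Omega\cap Q}v=0$, then
$$\int_{\Omega\cap Q}|v|^2\le c\rho^2\int_{\Omega\cap cQ}|\nabla v|^2 .$$

iv) For every $\rho$, a cube of side $\rho$ meets at most $c$ groups of diameter at least $\rho$.

Condition iii) is the local Poincaré inequality, valid in every bounded Lipschitz domain. By Korn's inequality, ii) holds for membranes and solids clamped on a fixed part of the boundary. It also holds for the corresponding trusses, with a bar of area comparable to $h^{d-1}$ on each edge of length $h$.

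In sections 2–5, $C$ denotes constants depending only on $c$ and $\kappa$, unless otherwise stated.

A simplex of diameter at least $\rho$ which meets a cube of side $\rho$ contains a ball of radius $\rho/c$ within distance $\rho$ of the cube. There are therefore at most $C$ such simplices. Thus iv) permits any number of unlinked elements together with a bounded number of arbitrary groups. It also permits groups that are well shaped patches, of any sizes.

Write $K_e=B_e^TB_e$, where $B_e$ has $d(d+1)$ rows, and stack these blocks into a matrix $B$. We call $Bv$ the *strain* of $v$. It lies in a space $H$ with one block of coordinates for each element. The matrix $\Gamma=B\bar K^{-1}B^T$ is the orthogonal projection on the compatible strains. Let $A$ be the diagonal matrix that multiplies block $e$ by $x_e$.

**Lemma 2.2**: Let $g=B\bar K^{-1}p$ and $z^0=BK(x)^{-1}p$. Then $\|z^0\|\le\|g\|=|p|_*$, $(I-\Gamma)z^0=0$ and $\Gamma(Az^0-g)=0$. Moreover, every $z\in H$ satisfies
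$$\|z-z^0\|\le(1+\kappa)\|(I-\Gamma)z\|+\|\Gamma(Az-g)\| .$$

**Proof**: The first statements follow from $B^TAB=K(x)$ and $A\succeq I$. The strain $a=\Gamma z-z^0$ is compatible, so
$$\|a\|^2\le a^TAa=a^T\Gamma(Az-g)-a^TA(I-\Gamma)z .$$
The inequality follows, since $z-z^0=a+(I-\Gamma)z$. ∎

## 3. Displacement, stress and natural frequency constraints

Let loads $p_1,\dots,p_L$, real or virtual, be given and normalized by $|p_l|_*\le1$. A *distributed unit load* is a vector $p$ with $p^Tv=\int_\Omega b\cdot v$, where $\|b\|_0\le1$. Let $\mathcal P$ consist of $p_1,\dots,p_L$ and all distributed unit loads.

A stress constraint in element $e$ has the form $B_eu\in Z_e$, where $u$ is the displacement and $Z_e$ is a closed set containing 0.

**Definition 3.1**: The *overstress* under load $p_l$ is
$$\Delta_l(x)=\Big(\sum_e\operatorname{dist}\big(B_eK(x)^{-1}p_l,\,Z_e\big)^2\Big)^{1/2}.$$

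Thus $\Delta_l(x)=0$ exactly when all stress constraints hold for this load. The natural frequencies are $\omega_1\le\omega_2\le\cdots$, so the numbers $\omega_i^{-2}$ are the eigenvalues of $K^{-1}M$.

**Theorem 3.2**: For a $c$-regular structure and $\varepsilon>0$, one can compute a list of designs with the following property. For every design $x$, the list contains a design $y$ such that $w(y)\le w(x)$ and

i) $|q^TK(y)^{-1}p-q^TK(x)^{-1}p|\le\varepsilon$ for all $p,q\in\mathcal P$,

ii) $\Delta_l(y)\le\Delta_l(x)+\varepsilon$ for $l=1,\dots,L$,

iii) $|\omega_i(y)^{-2}-\omega_i(x)^{-2}|\le\varepsilon$ for all $i$.

The time is at most $F(c,\kappa,L,\varepsilon)\,n^{a}$, where the exponent $a$ depends only on $c$.

Maximizing $q^TK^{-1}p$ over distributed unit loads $q$ gives the *semiglobal* displacement $\|K^{-1}p\|_0$. Maximizing over distributed unit loads $p$ as well gives the *global* displacement. Both are controlled by i). In [1] they are defined with the euclidean nodal norm. On a quasi-uniform mesh that norm is equivalent to $\|\cdot\|_0$ after scaling, so those versions are controlled too.

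Analysing each design in the list gives:

**Corollary 3.3**: Impose on a $c$-regular structure any finite collection of upper or lower bounds on the quantities in i) and iii) and on semiglobal and global displacements, together with upper bounds on the $\Delta_l$. Suppose that the problem is feasible, with infimum weight $w^*$. For fixed $c,\kappa,L,\varepsilon$, one can find in polynomial time a design of weight at most $w^*$ which violates no bound by more than $\varepsilon$.

We derive the theorem from the following finite version, which is proved in section 5.

**Proposition 3.4**: Let vectors $\mu_1,\dots,\mu_L\in R^n$ with $\sum_e|\mu_{l,e}|\le1$ also be given. Theorem 3.2 holds when i) is required only for $p_1,\dots,p_L$, and iii) is replaced by $|\mu_l^T(y-x)|\le\varepsilon$ for all $l$.

**Proof of theorem 3.2**: Cover $\Omega$ by a grid of cubes of small side $\lambda$. If $v$ has mean zero in each cube, definition 2.1 gives $\|v\|_0\le C\lambda|v|_K$. Take the $m\le C\lambda^{-d}$ leading eigenvectors $\varphi_i$ of $\|v\|_0^2$ relative to $|v|_K^2$, orthonormal for $\bar K$, where $m$ is the rank of these mean value conditions. By the minimax principle, the projection $\Psi v=\sum(\varphi_i^T\bar Kv)\varphi_i$ satisfies
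$$\|v-\Psi v\|_0\le C\lambda|v|_K .$$

Add the loads $\pi_i=\bar K\varphi_i$ to the given ones, and put
$$\hat F_{ij}(x)=\pi_i^TK(x)^{-1}\pi_j,\qquad \hat M_{ij}(x)=\varphi_i^TM(x)\varphi_j .$$
Both matrices have norm at most $C$. Each $\hat M_{ij}$ is linear in $x$, and $\sum_e|\varphi_i^TM_e\varphi_j|\le C$. Proposition 3.4, with a larger $L$ and a tolerance depending on $\lambda$, therefore gives a design $y$ for which $\hat F$ and $\hat M$ change by at most $\lambda$ in norm. We may require the same of the flexibility matrix of all the $p_l$ and $\pi_i$, and we may require ii).

A distributed unit load $p$ differs from $\Psi^Tp=\sum(p^T\varphi_i)\pi_i$ by at most $C\lambda$ in the norm $|\cdot|_*$. The coefficient vector has norm at most $C$. Since $|q^TK(x)^{-1}p|\le|q|_*|p|_*$, we obtain i) with error $C\lambda$.

Replacing $M$ by $\Psi^TM\Psi$ changes $v^TMv$ by at most $C\lambda|v|_K^2$, and hence each $\omega_i^{-2}$ by at most $C\lambda$. The nonzero eigenvalues then become those of $\hat F^{1/2}\hat M\hat F^{1/2}$, or equally of $\hat M^{1/2}\hat F\hat M^{1/2}$. Use the first form to change $\hat M$ and the second to change $\hat F$. This gives iii) with error $C\lambda$. Finally take $\lambda=\varepsilon/C$. ∎

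## 4. Saint-Venant's principle

Divide space into a grid of half-open cubes, called *cells*. An element belongs to the cell containing the centroid of its simplex, and cells without elements are ignored. Let $H_S$ be the part of $H$ belonging to the cell $S$, and let $1_S$ be the projection on it. Put
$$\Gamma^{far}=\sum_S1_S\,\Gamma\,(I-1_{3S}).$$
This symmetric matrix consists of the blocks of $\Gamma$ between cells that do not touch.

The next lemma says that distant sources produce essentially only a few strain patterns in a cell. The method is that of Bebendorf and Hackbusch [9]; see [10] for graded meshes and [11] for the exponent $d$. We need an estimate for all cells simultaneously.

**Lemma 4.1**: For $0<\eta<1$ one can compute subspaces $F_S\subset H_S$ of dimension at most $C\log^d(2/\eta)$, such that $\|\Gamma^{far}z\|\le\eta\|z\|$ whenever $z$ is orthogonal to all of them.

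**Proof**: Fix a cell $S$ of side $\rho$ and an integer $m\ge1$. Let $V_S$ be the space of displacements $v=\bar K^{-1}B^T(I-1_{3S})z$, $z\in H$, with the norm
$$[v]_S^2=\int_{\Omega\cap3S}|\nabla v|^2+n^{-1}|v|_K^2 .$$

For $0\le i\le m$, let $Q_i$ be the closed cube $(2-i/m)S$. Divide $Q_0$ into small cubes of side $\tau=\rho/(bm)$, where $b\ge\max(8,c)$ is an even constant chosen below. Each $Q_i$ is a union of small cubes.

Suppose that $v\in V_S$ has mean zero in each small cube, and vanishes on each simplex of diameter at least $\tau$ that meets $Q_0$. These are at most $C(bm)^d$ linear conditions.

For $i\ge1$, choose a function $\chi_i$ with Lipschitz constant $8m/\rho$, equal to 1 within distance $\rho/(8m)$ of $Q_i$ and to 0 beyond distance $\rho/(4m)$. Let $v_i=\chi_iv$, the product being taken node by node. Then $v_i=v$ on every simplex that meets $Q_i$. Also, if $v\not\equiv0$ on a simplex and $\chi_i\ne0$ at one of its nodes, that simplex lies in $Q_{i-1}$.

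It follows that
$$v^T\bar K(\chi_i^2v)=z^T(I-1_{3S})B(\chi_i^2v)=0 .$$
With $r,s$ running over the nodal components, we therefore have
$$|v_i|_K^2=-\tfrac12\sum_{r,s}\big(\chi_i(r)-\chi_i(s)\big)^2\bar K_{rs}\,v(r)v(s)\le C(m/\rho)^2\int_{\Omega\cap Q_{i-1}}|v|^2 .$$
The inequality is obtained element by element, since the entries of $K_e$ are at most $Ch^{d-2}$ on a simplex of diameter $h$.

Apply condition iii) of definition 2.1 in the small cubes. For $i=1$ it gives $|v_1|_K\le(C/b)[v]_S$. For $i>1$ we apply it to $v_{i-1}$, which equals $v$ in $Q_{i-1}$, and obtain
$$|v_i|_K\le(C/b)\|\nabla v_{i-1}\|_0\le(C/b)|v_{i-1}|_K .$$
Choose $b$ so that these factors are at most $1/2$. Then
$$\|1_SBv\|\le|v_m|_K\le2^{-m}[v]_S .$$

Thus the map $v\mapsto1_SBv$ on $V_S$ has at most $Cm^d$ singular values above $2^{-m}$. Let $F_S$ be spanned by the corresponding left singular vectors. For every $v\in V_S$ we have $\operatorname{dist}(1_SBv,F_S)\le2^{-m}[v]_S$.

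Given $z$, put $u=\bar K^{-1}B^Tz$ and $u_S=\bar K^{-1}B^T1_{3S}z$. Then $|u|_K\le\|z\|$ and $|u_S|_K\le\|1_{3S}z\|$. The cubes $3S$ have bounded overlap and there are at most $n$ cells, so
$$\sum_S[u-u_S]_S^2\le C\|z\|^2 .$$
Hence $\Gamma^{far}z$ is within $C2^{-m}\|z\|$ of $\bigoplus F_S$. Choose $m$ with $C2^{-m}\le\eta$, and transpose this estimate. ∎

We now treat the cells that touch. Choose $D\ge2$, with $2^D\le Cn^c$, so that $2^{-D}$ is smaller than every simplex diameter and every distance, in the maximum norm, between centroids of different simplices.

A *shift* is an integer $0\le\sigma<2^D$. For $0\le i\le D+1$, the cells of *level* $i$ are those of the grid of side $2^{i-D}$ with a corner at $-\sigma2^{-D}(1,\dots,1)$. A cell of level 0 holds at most $c$ elements, and one cell of level $D+1$ holds all elements. Probabilities and expectations refer to a uniformly chosen shift.

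Let $\mathbf H=H^{2L}$ and $\mathbf H_S=H_S^{2L}$. Let $\Pi$ be the projection acting as $I-\Gamma$ on the first $L$ components and as $\Gamma$ on the others. By lemma 2.2, the equations of elasticity for the $L$ loads are
$$\Pi f=0,\qquad f=(z_1,\dots,z_L,\ Az_1-g_1,\dots,Az_L-g_L),\tag{4.1}$$
where $g_l=B\bar K^{-1}p_l$. From here to the end of section 5, $C$ may also depend on $L$. Lemma 4.1 applies to $\Pi$, component by component.

The next lemma replaces $\|\Pi f\|^2$ by a quantity that can be evaluated from a few numbers per cell. It combines multiscale bases of the kind used in [13] with the good and bad cubes of Nazarov, Treil and Volberg [12].

**Lemma 4.2**: Let $k\ge1$ and $0<\eta\le1/D$. For each shift one can compute an orthogonal projection $P$ such that
$$\Phi(f)=\|\Pi Pf\|^2+\|(I-P)f\|^2$$
has the following properties.

i) $\|\Pi f\|^2\le2\Phi(f)\le2\|f\|^2$.

ii) If $\Pi f=0$, the expectation of $\Phi(f)$ is at most $4d\,2^{-k}\|f\|^2$.

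iii) For each level $m\le D$ one can compute matrices $E,R,R'$ of norm at most 2, mapping each $\mathbf H_S$ of that level into itself, such that
$$\big|\Phi(f)-\Phi(Ef)-2(PEf)^TERf-\|Rf\|^2-\|R'f\|^2\big|\le5D\eta\|f\|^2 .$$
Here $E$ is an orthogonal projection of rank at most $C2^{kd}\log^d(2/\eta)$ on each $\mathbf H_S$.

**Proof**: At level 0 put $Y_S=\mathbf H_S$. At a level $1\le i\le D$, split the sum of the spaces $Y_{S'}$ of the children $S'$ of $S$ orthogonally as $W_S\oplus Y_S$, where $W_S$ consists of its vectors orthogonal to $F_S$. Then $\dim Y_S\le C\log^d(2/\eta)$, and all the spaces $W_S$ are mutually orthogonal.

Call a cell of level $i$, $1\le i\le D-k$, *bad* if it touches the boundary of the cell of level $i+k$ containing it. Let $I-P$ be the projection on the sum of the bad $W_S$. Property i) is immediate.

The cells and the spaces $W_S$ of level $i$ depend only on $\sigma\bmod2^i$. Given this residue, a cell is bad with probability at most $2d\,2^{-k}$. By orthogonality, the expectation of $\|(I-P)f\|^2$ is at most $2d\,2^{-k}\|f\|^2$. If $\Pi f=0$, then $\Pi Pf=-\Pi(I-P)f$, and ii) follows.

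For iii), let $E$ be the projection on the sum of the $Y_S$ of level $\max(m-k,0)$. It commutes with $P$, and
$$P(I-E)=\sum_{1\le i\le m-k}P_i ,$$
where $P_i$ projects on the $W_S$ of level $i$ that are not bad. With $\Pi_i^{far}$ the far part of $\Pi$ at level $i$, put
$$R=\sum_{1\le i\le m-k}(\Pi-\Pi_i^{far})P_i,\qquad R'=(I-P)(I-E).$$

If $S$ has level $i\le m-k$ and is not bad, then $3S$ lies in one cell of level $m$. Hence $R$ acts separately in the cells of level $m$, as do $E$ and $R'$. Lemma 4.1 gives $\|\Pi P(I-E)-R\|\le D\eta$. Finally,
$$\Phi(f)=\Phi(Ef)+2(PEf)^T\Pi P(I-E)f+\|\Pi P(I-E)f\|^2+\|R'f\|^2 .$$
Replace $\Pi P(I-E)$ by $R$, and use that $PEf$ lies in the range of $E$. ∎

## 5. Construction of the list

**Proof of proposition 3.4**: Let $\delta>0$ be small, and put
$$k=\lceil\log_2(1/\delta)\rceil,\qquad\theta=\delta/D,\qquad\eta=\delta/D^2 .$$
We construct one list for each shift and take their union. The pruning rule is of the kind introduced for knapsack problems in [14].

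*Sizes.* Keep only the least point of $X_G$ in each interval $[1+i\theta,1+(i+1)\theta]$ that it meets. A cell *cuts* a group if it holds some but not all of its elements. *Freeze* $G$ at its least size if it is cut by a cell of side at least $2^k\operatorname{diam}G$.

For $G$ to be frozen, a hyperplane of the finest grid with such cells must meet its bounding box. Since $\operatorname{diam}G\ge2^{-D}$, this has probability at most $2d\,2^{-k}$. By condition iv) of definition 2.1, each cell cuts at most $c2^{kd}$ unfrozen groups.

*Trials.* Let $\nu=\dim\mathbf H$. The points $\nu^{-1}\sinh(i\theta)$, with $i$ an integer, divide the real line into *bins*. Two numbers $s,t$ in the closure of the same bin satisfy
$$|s-t|\le3\theta(|t|+1/\nu).\tag{5.1}$$

A *trial* on a cell $S$ gives each element of $S$ one of the retained sizes, respecting linking and freezing. It also gives the element trial strains $z_{1,e},\dots,z_{L,e}$, whose components are division points in $[-1,1]$. These data determine a vector $f\in\mathbf H_S$ as in (4.1). We consider only trials with $\|f\|^2\le2\Lambda$, where $\Lambda=L(1+(\kappa+1)^2)$.

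The *weight* of a trial is the sum of $w_G(x_G)$ over the groups whose first element lies in $S$. Its *totals* are the sums over $e\in S$ of
$$\|f_e\|^2,\qquad g_{l',e}^Tz_{l,e},\qquad\operatorname{dist}(z_{l,e},Z_e)^2,\qquad\mu_{l,e}x_e .$$
For each total, the absolute values of the terms sum to at most $C$.

For a cell of level at most $D$, the *type* of a trial records:

- the sizes of the unfrozen groups cut by $S$;
- the bins of the totals and of $\|Rf\|^2+\|R'f\|^2$;
- the bins of the coordinates of $Ef$ and $ERf$ in an orthonormal basis of $E\mathbf H_S$.

*The algorithm.* At level 0 form all trials. At each higher level form all trials obtained by joining retained trials of the children. At each level up to $D$, retain only one lightest trial of each type in each cell. At level $D+1$, output the sizes of all trials formed.

A type has at most $C_\delta\log^dD$ entries, each with at most $C_\delta D^2$ values, where $C_\delta$ also depends on $\delta$. The number of trials formed in a cell is thus at most
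$$\exp(C_\delta\log^{d+1}D)\le C'_\delta\,n,$$
since $D=O(\log n)$. There are at most $n(D+2)$ cells for each of the $2^D$ shifts. This proves the time bound.

*A starting trial.* Let $x$ be a design, and form $f^0$ from its exact strains. Then $\Pi f^0=0$ and $\|f^0\|^2\le\Lambda$. By lemma 4.2 ii) and the bound on the probability of freezing, some shift satisfies
$$\Phi(f^0)+\sum_{e\text{ frozen}}\Big(\|f^0_e\|^2+\sum_l|\mu_{l,e}|\Big)\le C\delta .$$

Fix this shift. Lower the frozen sizes, round the other sizes down, and round the strain components towards zero. We get a trial on the whole structure, of weight at most $w(x)$, with $\|f\|^2\le\Lambda$ and $\|f-f^0\|^2\le C\delta$. Hence $\Phi(f)\le C\delta$. Its last three kinds of totals are within $C\delta$ of
$$p_{l'}^TK(x)^{-1}p_l,\qquad\Delta_l(x)^2,\qquad\mu_l^Tx .\tag{5.2}$$

*Exchanges.* For $m=0,1,\dots,D$ in turn, replace the current trial in every cell of level $m$ by the retained trial of the same type. Such a trial exists, since by the preceding exchange the current one was formed by the algorithm. The sizes of the cut groups do not change, so linking is respected. The weight does not increase.

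By (5.1), one such step changes the global totals, the number $\|Rf\|^2+\|R'f\|^2$, and the vectors $Ef$ and $ERf$ by at most $C\theta$. By lemma 4.2 iii), it changes $\Phi(f)$ by at most $C(\theta+D\eta)$. Over all steps, the totals and $\Phi$ therefore change by at most $C\delta$. In particular, the bound $\|f\|^2\le2\Lambda$ is maintained if $\delta$ is small.

The final trial gives a listed design $y$ with $w(y)\le w(x)$ and $\|\Pi f\|^2\le C\delta$. By lemma 2.2, its trial strains are within $C\sqrt\delta$ of the exact strains of $y$. Its totals are still within $C\delta$ of (5.2). Since distance functions are 1-Lipschitz, all the required inequalities hold with error $C\sqrt\delta$. Take $\delta=(\varepsilon/C)^2$. ∎

## 6. Symmetric displacement constraints

Theorem 3.2 treats $\kappa$ as a constant, which is unsuitable for structures with holes. We now remove this restriction for symmetric constraints, that is, bounds on $p^TK^{-1}p$. The argument is independent of sections 3–5. In this section $C$ depends only on $c$, and $\nabla^sv$ is the symmetric gradient.

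**Definition 6.1**: A *grid structure* is a box whose sides are integers differing by a factor at most $c$, where $c\ge3$. It is divided into $n$ unit multilinear elements with
$$c^{-1}\int_e|\nabla^sv|^2\le v^TK_ev\le c\int_e|\nabla^sv|^2$$
for all multilinear $v$. The supports are arbitrary, provided that $\bar K$ is positive definite. There is no linking, and all elements have the same set of sizes $X\subset[1,\kappa]$ and the same weight function $w_0$.

**Theorem 6.2**: For a grid structure, suppose that the constraints $p_l^TK(x)^{-1}p_l\le1$, $l=1,\dots,L$, are feasible, with infimum weight $w^*$. For $0<\varepsilon<1$ one can find a design $y$ with
$$w(y)\le(1+\varepsilon)w^*,\qquad p_l^TK(y)^{-1}p_l\le1+\varepsilon\quad(l=1,\dots,L)$$
in time $\exp\big(C(L\varepsilon^{-1}\log(2n\kappa))^9\big)$.

If $X$ is an interval and $w_0$ is linear, the problem is convex by [1]. Black-and-white design is the case $X=\{1,\kappa\}$, $w_0(1)=0$, $w_0(\kappa)=1$. The unfiltered power law model (SIMP) is the case $X=[1,\kappa]$, $w_0(\xi)=((\xi-1)/(\kappa-1))^{1/3}$. For fixed $L$ and $\varepsilon$, the time is quasi-polynomial when $\kappa$ is any fixed power of $n$.

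The proof rests on the following bracing lemma. Its point is that the cost is proportional to the number of nodes to be braced, however they are clustered. Rigid motions are infinitesimal.

**Lemma 6.3**: Let $R$ be a box of elements. Let $J\subset R$ be a box, with arbitrary real corners, of diameter $\ell\ge1$ and side ratio at most $c$. Let $\mathcal A$ be a set of $m\ge1$ nodes on one face of $J$. Then there is a set $Z$ of at most $Cm\ell$ elements of $R$, all meeting $J$, such that every displacement $v$ on $R$ satisfies
$$\min_{\phi\text{ rigid}}\ \sum_{a\in\mathcal A}\|v(a)-\phi(a)\|^2\le C\ell\int_Z|\nabla^sv|^2 .$$

**Proof**: Bisect $J$ repeatedly in all directions until the diameters are at most 1. Assign each node of $\mathcal A$ to one of the final boxes containing it. Keep a box $Q$ of this hierarchy if the number $m_Q$ of nodes assigned within it is positive. Let $\ell_Q$ be its diameter and $Q'$ its parent, with $J'=J$.

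The nodes lie in a hyperplane, so $m_Q\le C\ell_Q^{d-1}$. We may therefore choose a constant $c_0>0$ so that
$$b_Q=c_0m_Q^{1/(d-1)}$$
is at most a quarter of the shortest side of $Q$. The *joints* of $Q$ are the corners of the concentric box of half the size.

Between each two points among the joints of $Q$ and $Q'$, place a *bar*: the set swept by a cube of side $b_Q$ whose centre moves from one point to the other. These bars lie in $Q'$ and meet at most $Cm_Q\ell_Q$ elements. Let $Z$ consist of the elements of $R$ meeting a bar or a kept final box. Summing over the generations shows that $Z$ has at most $Cm\ell$ elements.

Let $\bar v(y,b)$ be the mean of $v$ over the cube with centre $y$ and side $b$, and put
$$\alpha_Q^2=\frac{\ell_Q}{m_Q}\int_{Z\cap Q'}|\nabla^sv|^2 .$$

For a bar from $y$ to $y+\xi$, the derivative of $\xi^T\bar v(y+t\xi,b_Q)$ with respect to $t$ is the mean of $\xi^T(\nabla^sv)\xi$ over the moving cube. A given point stays in that cube for a time at most $\sqrt d\,b_Q/\|\xi\|$. The Cauchy–Schwarz inequality therefore gives
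$$\big|\xi^T\big(\bar v(y+\xi,b_Q)-\bar v(y,b_Q)\big)\big|\le C\ell_Q\alpha_Q .$$

It follows that there is a rigid motion $\phi_Q$ with
$$\|\bar v(y,b_Q)-\phi_Q(y)\|\le C\alpha_Q\tag{6.1}$$
at all joints of $Q$ and $Q'$. Indeed, one joint of $Q$ and its $d$ neighbours form a well shaped simplex. The elongations of its edges bound the symmetric gradient of the affine interpolant of the mean values, which gives (6.1) at its vertices. For any other joint, subtracting the equations of its bars to these vertices bounds the error in $d$ orthogonal directions.

A rigid motion has the same mean over concentric cubes. Hence, for $b/2\le b'\le b$, Korn's inequality bounds $\|\bar v(y,b)-\bar v(y,b')\|$ by $Cb^{1-d/2}$ times the $L^2$ norm of $\nabla^sv$ on the larger cube. Apply this at a joint of $Q'$, halving from $b_{Q'}$ down to $b_Q$. All the cubes lie in $Z\cap Q'$, and the factors sum to at most
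$$Cb_{Q'}^{1/2}b_Q^{(1-d)/2}\le C(\ell_Q/m_Q)^{1/2}.$$
With (6.1), this gives $\|\phi_Q-\phi_{Q'}\|\le C(\alpha_Q+\alpha_{Q'})$ at the joints of $Q'$, and hence throughout $Q'$.

For a final box $Q$, the elements meeting $Q$ form a box of bounded size. Let $\beta_Q$ be the $L^2$ norm of $\nabla^sv$ there. By finite dimensionality, $v$ is uniformly within $C\beta_Q$ of a rigid motion on that box. By (6.1), it is then within $C(\alpha_Q+\beta_Q)$ of $\phi_Q$ on $Q$.

Thus $\|v(a)-\phi_J(a)\|$ is at most $C$ times the sum of $\beta_Q$ for the final box of $a$ and of $\alpha_Q$ for that box and all its ancestors. We have $\sum m_Q\beta_Q^2\le C\int_Z|\nabla^sv|^2$. In generation $i$ we have
$$\sum m_Q\alpha_Q^2\le C2^{-i}\ell\int_Z|\nabla^sv|^2 .$$
Minkowski's inequality completes the proof. ∎

Write $K_e=B_e^TB_e$ again. For a box $R$ of elements and a load $r$ on its nodes, define
$$U_R(x,r)=\sup_v\Big(2r^Tv-\sum_{e\subset R}x_e\|B_ev\|^2\Big)=\min_\sigma\sum_{e\subset R}\frac{\|\sigma_e\|^2}{x_e}.$$
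Here $v$ respects the supports, and $\sum B_e^T\sigma_e=r$ is required at the free components. The value may be infinite. It is nonincreasing in $x$, and its square root satisfies the triangle inequality in $r$.

A *block load* puts one and the same force on every node of a box of nodes, and no force elsewhere. We show that after bracing, a cut need only transmit a few block loads.

**Lemma 6.4**: Let $R$ have side ratio at most $c$ and longest side $s\ge2$, given by $0\le y_1\le s$. Let $U_l=U_R(x,r_l)$ be finite for $l=1,\dots,L$, and let $0<\theta<1$. Then there are an integer $a\in[s/3,2s/3]$, a design $x'\ge x$ on $R$, and loads $t'_l$ on the plane $y_1=a$ such that
$$w(x')\le(1+\theta)w(x),\qquad U_{R^-}(x',r_l^-+t'_l)+U_{R^+}(x',r_l^+-t'_l)\le(1+\theta)U_l .$$
Here $R^-$ and $R^+$ are the two parts of $R$, and $r_l^-$ and $r_l^+$ are the restrictions of $r_l$ to $y_1<a$ and $y_1\ge a$. Each $t'_l$ is a sum of at most
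$$N=C\log(2\kappa)\big(L\theta^{-2}\log(2\kappa)\big)^{d-1}$$
block loads, with forces at most $C\sqrt{\kappa U_l}$.

**Proof**: Take minimizing stresses $\sigma_l$. There are at least $s/4$ choices of $a$. For one of them, the layer $a-1\le y_1\le a$ holds at most the fraction $4(L+1)/s$ of the weight and of each $U_l$.

Let $t_l$ be the restriction to $y_1=a$ of $\sum B_e^T\sigma_{l,e}$, summed over this layer. The stresses in $R^-$ and $R^+$ carry $r_l^-+t_l$ and $r_l^+-t_l$, with total energy $U_l$.

Choose $k\ge2$ with $2^k$ within a factor 2 of $C_1L\theta^{-2}\log(2\kappa)$, where $C_1$ is a large constant. If $s<2^k$, take $x'=x$ and $t'_l=t_l$, with each node as a block.

Otherwise put $\ell=2^{-k}s$. Divide each side of the cross section into $2^k$ equal parts, and partition its nodes accordingly among the resulting panels $I$.

Sort the elements of the layer into classes $2^j\le x_e<2^{j+1}$. There are at most $C\log(2\kappa)$ classes. Let $\xi_j$ be the least size occurring in class $j$, let $t_l^j$ be the contribution of that class to $t_l$, and let $U_l^j$ be its energy. Then
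$$\|t_l^j\|^2\le C\xi_jU_l^j .\tag{6.2}$$

Fix $j$ and a panel $I$ containing $m\ge1$ nodes of class $j$ elements. Let $t$ be the part of $t_l^j$ in $I$. The nodes of $I$ form a box, with $n_i$ nodes in direction $i$, and the $n_i$ are comparable. At each corner of this box take a patch with
$$\min\big(\lceil m^{1/(d-1)}\rceil,\lceil n_i/2\rceil\big)$$
nodes in direction $i$. Each patch has between $m/C$ and $Cm$ nodes.

The patch centres are at least $(n_i-1)/2$ apart in direction $i$. Every node of $I$ is therefore an affine combination of them, with coefficients bounded by $C$. Use these coefficients to distribute each force of $t$ among the patches, and spread it uniformly within each patch. The resulting load $t'$ is a sum of at most $2^{d-1}$ block loads, each of norm at most $C\|t\|$. Moreover $t'-t$ does no work on any affine field, in particular on any rigid motion.

On each side of the cut, apply lemma 6.3 to the box of depth $\ell$ over $I$, with $\mathcal A$ consisting of the $m$ nodes and the patches. Raise all sizes in $Z$ that are below $\xi_j$ to $\xi_j$. Doing this for all $j$ and $I$ defines $x'$, and adding the loads $t'$ defines $t'_l$.

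The added weight is at most $\sum_{j,I}Cm\ell\,w_0(\xi_j)$. Since $w_0$ is nondecreasing, this is at most $C\ell$ times the weight of the layer, and hence at most $CL2^{-k}w(x)$.

Lemma 6.3 gives
$$\big((t'-t)^Tv\big)^2\le C\ell\|t\|^2\int_Z|\nabla^sv|^2 .$$
For fixed $j$ the sets $Z$ have bounded overlap, and their elements have size at least $\xi_j$. By the Cauchy–Schwarz inequality and (6.2), the change of load in class $j$ is thus carried on either side with energy at most $C\ell U_l^j$. The triangle inequality over the classes gives
$$U_{R^\pm}(x',t'_l-t_l)\le C\log(2\kappa)\,\ell\sum_jU_l^j\le CL\log(2\kappa)2^{-k}U_l .$$
One more use of the triangle inequality proves the lemma, if $C_1$ is large. ∎

**Proof of theorem 6.2**: It suffices to obtain the factors $1+C\varepsilon$, and then rescale $\varepsilon$. Keep only the least point of $X$ in each interval $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1}]$. Rounding a feasible design $x$ down to this finite set adds no weight and leaves the constraint values at most $1+\varepsilon$.

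Put $h=1+\lceil\log_{3/2}n\rceil$ and $\theta=\varepsilon/h$. Apply lemma 6.4 to the whole box, then to its two parts with their new sizes and loads, and continue down to single elements. Side ratios stay at most $c$, and the depth is at most $h$.

We obtain sizes $y_e$ of total weight at most $(1+C\varepsilon)w(x)$, and element loads $r_{l,e}$ with
$$\sum_er_{l,e}=p_l,\qquad\sum_eU_e(y_e,r_{l,e})\le1+C\varepsilon .$$
Each load occurring in the recursion is a restriction of $p_l$ to a box of nodes, plus at most $hN$ block loads with forces at most $C\sqrt\kappa$.

To round these forces we first note that $\bar K\succeq(Cn^C)^{-1}I$. By Korn's inequality, a displacement $v$ is uniformly within $Cn|v|_K$ of a rigid motion. Some $d(d+1)/2$ of the support conditions determine that motion through a nonsingular integer matrix with entries at most $n$. Cramer's rule then gives the bound.

Define $\tilde U_e$ like $U_e$, but with an added spring of stiffness $\gamma$ from each nodal component of $e$ to the ground. Then $\tilde U_e\le U_e$ and $\tilde U_e(\xi,r)\le\|r\|^2/\gamma$. For $\gamma=\varepsilon/(Cn^C)$, the springs together have stiffness at most $\varepsilon\bar K$. Consequently, for any sizes and any element loads summing to $p_l$,
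$$p_l^TK(y)^{-1}p_l\le(1+\varepsilon)\sum_e\tilde U_e(y_e,r_{l,e}).\tag{6.3}$$

Round the components of all block forces to multiples of $\zeta=\varepsilon\sqrt\gamma/(CnhN)$, using the same rounded load on both sides of each cut. The loads of two parts still sum to the load of their union. The square root of the sum in (6.3) changes by at most $\varepsilon$.

A *state* consists of a box $R$, of $L$ loads on $R$ of the rounded form just described, and of $L$ budgets that are multiples of $\varepsilon/n$ in $[0,C]$. We assign designs to the states recursively.

- For a single element, choose the least size for which each $\tilde U_e$ is within its budget, if there is one.
- For a larger box, try every cut and every pair of states whose loads and budgets add up to those of the given state. Keep the lightest design obtained.

Output the lightest design belonging to the whole box, the loads $p_l$, and budgets at most $1+C\varepsilon$. By (6.3) it satisfies the constraints within a factor $1+C\varepsilon$. The recursion constructed above is among those tried, since rounding the element energies up adds at most $\varepsilon$ to each budget. The output therefore weighs at most $(1+C\varepsilon)w(x)$.

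There are at most $(2n\kappa N/\varepsilon)^{CLhN}$ states, and the time is polynomial in this number. Inserting $h$ and $N$ gives the stated bound. ∎

## 7. Limits of approximation

We end by showing that three restrictions in theorem 3.2 are needed. Here algorithms are understood in the ordinary bit model.

**Proposition 7.1**: Suppose that P ≠ NP. Take $d=\kappa=L=2$ and a sufficiently large absolute constant $c$.

i) Without condition iv) of definition 2.1, there is an $\varepsilon>0$ for which the list of theorem 3.2 cannot be computed in polynomial time.

ii) With that condition, the list cannot be computed in time polynomial in $n$ and $1/\varepsilon$.

iii) For $c$-regular structures with discrete sizes, no polynomial algorithm always finds a design that is no heavier than the global minimum and exceeds each individual stress limit by less than 50 per cent.

**Proof**: Triangulate the square uniformly. Fix all nodal components except the horizontal displacements of some pairwise nonadjacent interior nodes. Hold each such node by its two horizontal edges, taken as bars of unit stiffness, and let all other element matrices be zero. Conditions i)–iii) of definition 2.1 hold.

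Given a graph with $m$ edges, introduce a group of size $x_a\in[1,2]$ for each vertex $a$. For each edge $ab$ use three free nodes, whose bars have sizes $(x_a,x_a)$, $(x_b,x_b)$ and $(x_a,x_b)$. On these nodes let $p=(1,1,1)/\sqrt{3m}$ and $q=(1,1,-2)/\sqrt{3m}$. Then $|p|_*,|q|_*\le1$, and
$$q^TK^{-1}p=\frac1{3m}\sum_{ab}\frac{(x_a-x_b)^2}{2x_ax_b(x_a+x_b)}\le\frac1{18m}\sum_{ab}\Big|\frac1{x_a}-\frac1{x_b}\Big| .$$
Equality holds when all sizes are 1 or 2, and the right hand side is convex in the reciprocal sizes. The maximum of $q^TK^{-1}p$ is therefore the size of a maximum cut divided by $36m$.

The list determines this number within $\varepsilon$. A maximum cut has at least $m/2$ edges, and its size is NP-hard to approximate within any factor below $17/16$ [15]. This proves i).

Maximum cut and minimum vertex cover are NP-hard for graphs of degree at most 3 [16]. Inserting two vertices in an edge increases these optima by 2 and 1 respectively. Route the edges along separate grid lines, allowing crossings, and subdivide each edge an even number of times into pieces of bounded length. The three free nodes of each piece can then be placed so that every group spans a bounded number of mesh widths. Condition iv) now holds. Taking $\varepsilon<1/(72m)$ determines the maximum cut exactly, which proves ii).

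For iii), use the same layout with sizes in $\{1,2\}$ and weight $\sum x_a$. Put a unit force on the third node of each edge, and require the elongation $1/(x_a+x_b)$ to be at most $1/3$. The constraints say that the vertices of size 2 form a vertex cover, and any violation is by 50 per cent. ∎

## 8. Conclusions

Non-global local minima do not prevent a guaranteed approximation of the global minimum. For regular structures with a bounded size ratio, every kind of constraint considered in [1] can be treated in polynomial time to a fixed tolerance. For symmetric displacement constraints on grid structures, quasi-polynomial time suffices even with discrete sizes and a polynomially large size ratio.

The constants in both algorithms are far too large for practical use. The tolerance in theorem 3.2 is relative to the energy norms of the loads, which for point loads grow as the mesh is refined. Theorem 6.2 does not cover prescribed holes or density filters, and we do not know whether its running time can be made polynomial.
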